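# Local selection for cost-reference particle filtering: A counterexample and short proofs of corrected theorems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A selection method for cost-reference particle filtering is called proper if, asymptotically, it does not raise the weighted mean risk of the particles. The main theorem of Míguez's analysis [1] states that local selection, in which each particle interacts only with its neighbours on a ring, is proper under four regularity conditions. We show that this statement is false, so it has no proof at its published strength. We then give a short proof of a corrected theorem. Let the risks lie in a fixed interval $[a,b]$, on which the generating function $\mu$ is positive and nonincreasing. The four conditions imply properness if $(r-a)\mu(r)$ is nondecreasing and, for continuous $\mu$, only in that case. This requirement can be dropped if the particles are randomly permuted before selection. We also give a short proof of the companion theorem on global selection, with no added assumptions.

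*Keywords:* Sequential Monte Carlo; Particle filtering; Resampling; Local selection; Stochastic optimization

## 1. Introduction

Particle filters alternate between moving a population of samples and selecting its most promising members. The moves are easily distributed among processors, but selection usually involves the whole population, which motivates schemes with limited communication [2]. In cost-reference particle filtering (CRPF) [3], particles are ranked by a user-defined risk, and a nonincreasing generating function turns risks into weights. Local selection was suggested for CRPF in [3]. Míguez [1] reduced it to a draw between two adjacent particles and introduced the criterion of properness. He stated that the criterion is met both by global (multinomial) selection [1, Theorem 2] and, under regularity conditions, by local selection [1, Theorem 3]. The latter is the main result of that work and the subject of this one.

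Parallel resampling and sequential Monte Carlo minimization were studied further in [4,5]. For Bayesian filters, Whiteley, Lee and Heine [6] gave a general theory of restricted interaction, Heine and Whiteley [7] exhibited instabilities of local exchange, and Sen and Thiery [8] showed the benefit of choosing neighbours at random. The results in [6–8] concern the approximation of filtering distributions, which is a different criterion. We know of no other proof of [1, Theorem 3] and of no earlier correction, although we have not consulted the full texts of [4,5].

Our aim was a simpler proof of that theorem. **This cannot be achieved at full strength, because the theorem is false as stated.** We disprove it, and then prove it under added hypotheses. The argument in [1] uses several auxiliary random processes, a stochastic comparison and a partition of the particles. Our proof of the corrected theorem uses one algebraic identity and Chebyshev's inequality. The tools are classical: writing the effect of selection as a covariance is the idea of Price's equation [9], and the sign arguments are those of Chebyshev's sum inequality [10].

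Section 2 states the problem and two elementary facts. Section 3 contains the results. Section 4 applies them to specific generating functions and to unbounded risks, and Section 5 concludes. The theorems are proved in the appendices.

## 2. Selection in cost-reference particle filtering

### 2.1. Problem statement

We consider one selection step and omit the time index. There are $N$ particles with risks $R_1,\dots,R_N$ and weights $w_i=\mu(R_i)$, not all zero. The generating function $\mu$ is fixed, nonnegative and nonincreasing. Selection draws $M$ risks $\hat R_1,\dots,\hat R_M$ independently, in one of two ways.

- **Global selection:** $\hat R_i$ is a copy of $R_l$ with probability $w_l/\sum_j w_j$.
- **Local selection:** $N=M$, and $\hat R_i$ is a copy of $R_l$, $l\in\{i-1,i\}$, with probability $w_l/(w_{i-1}+w_i)$. Indices are cyclic, we take $M\ge4$, and the denominators must be positive.

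The mean risks before and after selection are

$$\bar R=\frac{\sum_i\mu(R_i)R_i}{\sum_i\mu(R_i)},\qquad \bar{\hat R}=\frac{\sum_i\mu(\hat R_i)\hat R_i}{\sum_i\mu(\hat R_i)}. \tag{1}$$

The original risks may depend on $M$. We treat them as given unless stated otherwise, since random risks can be handled by conditioning.

Selection is *proper* [1, Eq. (19)] if $P\{\bar{\hat R}\ge\bar R+\varepsilon\}\to0$ as $M\to\infty$, for every $\varepsilon>0$. We call it *strictly proper* if $P\{\bar{\hat R}\le\bar R-\delta\}\to1$ for some $\delta>0$, and *strictly improper* if $P\{\bar{\hat R}\ge\bar R+\delta\}\to1$ for some $\delta>0$. Either strict property settles the question however the limit in probability in [1] is interpreted.

### 2.2. Regularity conditions

Write $\Delta u_i=u_i-u_{i-1}$, $A^+=\{i:\Delta R_i\ge0\}$ and $A^-=\{i:\Delta R_i<0\}$. The conditions in [1] are as follows.

(R1) All risks and weights are finite.

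(R2) The risks are distinct, and the averages of $|\Delta R_i|$ over $A^+$ and over $A^-$ have a common limit $d_R>0$.

(R3) $|A^+|/|A^-|\to1$.

(R4) The averages of $|\Delta w_i|$ over $A^+$ and over $A^-$ have a common limit $d_\mu>0$.

The assertion of [1, Theorem 3] is that (R1)–(R4) make local selection proper.

Conditions (R2) and (R4) imply

$$v_R\triangleq\frac1M\sum_i|\Delta R_i|\to d_R>0,\qquad v_\mu\triangleq\frac1M\sum_i|\Delta w_i|\to d_\mu>0. \tag{2}$$

Conversely, distinct risks satisfying (R3) and (2) also satisfy (R2) and (R4). Indeed, increments around a ring sum to zero, so $A^+$ and $A^-$ each carry half of each sum in (2). We also note that, by the triangle inequality, every real $c$ satisfies

$$\sum_i|R_i-c|\ge \frac{Mv_R}{2},\qquad \sum_i|w_i-c|\ge \frac{Mv_\mu}{2}. \tag{3}$$

### 2.3. Two elementary facts

For any function $\phi$, put $\phi_i=\phi(R_i)$. Under local selection,

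$$E\,\phi(\hat R_i)=\frac{w_{i-1}\phi_{i-1}+w_i\phi_i}{w_{i-1}+w_i}=\frac{\phi_{i-1}+\phi_i}{2}+\frac{\Delta w_i\,\Delta\phi_i}{2(w_{i-1}+w_i)}.$$

Summing around the ring gives the first fact,

$$E\sum_i\phi(\hat R_i)=\sum_i\phi_i+\sum_i\frac{\Delta w_i\,\Delta\phi_i}{2(w_{i-1}+w_i)}. \tag{4}$$

Next, define $f(r)=\mu(r)(r-\bar R)$ and $S=\sum_if(\hat R_i)$. By (1),

$$\sum_if(R_i)=0,\qquad \bar{\hat R}-\bar R=\frac{S}{\sum_i\mu(\hat R_i)}. \tag{5}$$

If all weights lie in $(0,1]$, the denominator is at most $M$. For $\gamma>0$, Chebyshev's inequality then gives the second fact,

$$ES\le-\gamma M\quad\Longrightarrow\quad P\Big\{\bar{\hat R}>\bar R-\frac\gamma2\Big\}\le P\Big\{S>-\frac{\gamma M}2\Big\}\le\frac{4\operatorname{Var}S}{\gamma^2M^2}. \tag{6}$$

## 3. Selection methods

### 3.1. Global selection

The result of [1] on global selection is correct, and it has a finite-sample form.

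**Theorem 1.** *Let $D=\max_iR_i-\min_iR_i$. For every $\varepsilon>0$, global selection satisfies*

$$P\{\bar{\hat R}\ge\bar R+\varepsilon\}\le\Big(1+\frac D\varepsilon\Big)^2\frac{\sqrt N}{M}.$$

The proof is in Appendix A.

Keeping the original particles fixed as $M\to\infty$ gives [1, Theorem 2]. The bound also shows properness when $N=M$ and $D$ stays bounded.

### 3.2. Failure of local selection

Take $\mu(r)=\max(0,2-r)$ and repeat the following block around the ring.

| Position | 1 | 2 | 3 | 4 | 5 | 6 | Mean risk |
|---|---|---|---|---|---|---|---|
| Risk | 0 | 0 | 0 | 2 | 1 | 2 | $1/7$ |
| Weight | 2 | 2 | 2 | 0 | 1 | 0 | |
| Selected risk | 0 | 0 | 0 | 0 | 1 | 1 | $1/5$ |
| Selected weight | 2 | 2 | 2 | 2 | 1 | 1 | |

The mediocre particle has poor neighbours and is doubled. The best particles mostly compete with each other, so their number grows only by a third. The mean risk therefore rises. A small perturbation removes the ties, and the same effect occurs for risks generated by the filter itself.

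**Theorem 2.** *Conditions (R1)–(R4) do not imply that local selection is proper.*

*(i) For $\mu(r)=\max(0,2-r)$, there is a bounded sequence of risks satisfying (R1)–(R4) such that $\bar R\to1/7$ and $\bar{\hat R}\to1/5$ almost surely (a.s.).*

*(ii) There is a CRPF algorithm with independent initial particles, bounded risks and positive $\mu$ whose second local selection step satisfies (R1)–(R4) a.s. and is strictly improper.*

The proof is in Appendix B.

The table also locates the error in [1, Appendix C]. That proof first argues that the sum of the risks falls and the sum of the weights rises (Eqs. (C.12) and (C.13) there). Both hold here: in each block the first sum goes from 5 to 2 and the second from 7 to 10. The invalid step is the passage to the weighted means, through the index sets whose existence is asserted after Eq. (C.18).

### 3.3. Corrected theorems

In this subsection we make the following assumption.

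(B) All risks lie in an interval $[a,b]$ that does not depend on $M$, and $\mu(b)>0$.

Rescaling $\mu$ changes neither the algorithm nor (1). We therefore normalize $\mu(a)=1$, and write $m=\mu(b)$ and $D=b-a$. The decisive property is the following.

(H) The function $h(r)=(r-a)\mu(r)$ is nondecreasing on $[a,b]$.

**Theorem 3.** *Assume (B) and (H). Whenever $\gamma=mv_Rv_\mu^2/8$ is positive, local selection satisfies*

$$P\{\bar{\hat R}>\bar R-\gamma/2\}\le\frac{4D^2}{\gamma^2M}.$$

*In particular, it is strictly proper if (R2) and (R4) also hold.*

The proof is in Appendix C.

For continuous generating functions, (H) cannot be weakened.

**Theorem 4.** *Let $\mu$ be continuous and positive on $[a,b]$. If (H) fails, there is a sequence of risks in $[a,b]$, satisfying (R1)–(R4), for which local selection is strictly improper.*

The proof is in Appendix D.

The counterexamples depend on how the particles are arranged. Randomizing the neighbours, an idea used for Bayesian filters in [8], removes the need for (H).

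**Theorem 5.** *Assume (B), (R2) and (R4). If the particles are then permuted uniformly at random before the local draws, the resulting selection method is strictly proper.*

The proof is in Appendix E.

If the risks are exchangeable random variables, the permutation does not change the joint law of $(\bar R,\bar{\hat R})$ and can be omitted. Otherwise it requires communication between distant processors, although it needs no sum over all the weights.

## 4. Application examples

### 4.1. Two generating functions

The function $\mu(r)=1/r$ of [1, Table 4] satisfies (H) on every interval $[a,b]\subset(0,\infty)$, because $1-a/r$ is increasing. On such intervals the conclusion of [1, Theorem 3] holds.

For the function $\mu(r)=e^{-r/2}$ of [1, Table 2], the derivative $h'(r)$ has the sign of $2-(r-a)$. By Theorems 3 and 4, conditions (R1)–(R4) guarantee properness for risks in $[a,b]$ exactly when $b-a\le2$.

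### 4.2. Unbounded risks

Suppose that the risks lie in $[a,\infty)$, that $\mu$ is positive and satisfies (H) there, and that $\mu(a)=1$. Then local selection is proper provided that (R4) holds and

$$\sum_i(R_i-a)^2=o(M^2). \tag{7}$$

To see this, put $g=f-\varepsilon\mu=h-(\bar R-a+\varepsilon)\mu$, which is nondecreasing. By (4), (5) and (3),

$$E\sum_ig(\hat R_i)\le\sum_ig(R_i)=-\varepsilon\sum_iw_i\le-\varepsilon Mv_\mu/2 .$$

The draws are independent and each particle enters two of them, so

$$\operatorname{Var}\sum_ig(\hat R_i)\le2\sum_iw_i(R_i-\bar R-\varepsilon)^2\le2\sum_i(R_i-a)^2+2\varepsilon^2M=o(M^2).$$

Chebyshev's inequality gives $P\{\bar{\hat R}\ge\bar R+\varepsilon\}=P\{\sum_ig(\hat R_i)\ge0\}\to0$.

Condition (7) cannot be relaxed to $O(M^2)$. Take $a=0$ and, up to scale, $\mu(r)=1+1/(1+r)$, which satisfies (H). Apply (B.1) below to the pattern $(0,1)$ and replace $R_2$ by $2M$. Then (R1)–(R4) hold and $\bar R\to11/7$. All weights lie in $[1,2]$, so with probability at least $1/9$ particle 2 is selected twice, in which case $\bar{\hat R}\ge2$.

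## 5. Conclusions

Global selection is proper as stated in [1], but local selection can raise the mean risk under all the conditions assumed there. For risks in a fixed interval and a continuous positive generating function, those conditions suffice exactly when (H) holds. For bounded risks and a positive generating function, a random permutation can replace (H). These results concern one selection step with a fixed generating function. We make no asymptotic claim about local selection with generating functions that vary with $M$, such as [1, Eq. (32)].

## Appendix A. Proof of Theorem 1

As in [1, Appendix B], the point is that selection effectively squares the weights. Normalize $\sum_jw_j=1$ and put $q=\sum_jw_j^2\ge1/N$. The variables $Y_i=\mu(\hat R_i)(\hat R_i-\bar R-\varepsilon)$ are independent and identically distributed. By (5) and the monotonicity of $\mu$,

$$EY_i=\sum_jw_j\big(w_j-\mu(\bar R)\big)(R_j-\bar R)-\varepsilon q\le-\varepsilon q .$$

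Also, $EY_i^2\le(D+\varepsilon)^2\sum_jw_j^3\le(D+\varepsilon)^2q^{3/2}$. Chebyshev's inequality yields

$$P\{\bar{\hat R}\ge\bar R+\varepsilon\}=P\Big\{\sum_iY_i\ge0\Big\}\le\frac{(D+\varepsilon)^2}{\varepsilon^2M\sqrt q}\le\Big(1+\frac D\varepsilon\Big)^2\frac{\sqrt N}M.\qquad\square$$

## Appendix B. Proof of Theorem 2

*Removing ties.* Let $(p_i)_{i\ge1}$ be a periodic sequence in which each term of even index is at least as large as its two neighbours. Suppose that $\mu$ is continuous and that $\mu(p_i)$ is not constant. Choose $\eta>0$ smaller than every gap between distinct values of $(p_i)$, and set

$$R_i=\begin{cases}p_i+\eta2^{-i},& i\text{ even},\\ p_i+\eta2^{-i-2},& i\text{ odd}.\end{cases} \tag{B.1}$$

These risks are distinct and alternately rise and fall, which gives (R3). Since $R_i-p_i\to0$, the quantities $v_R$ and $v_\mu$ converge to the averages of $|\Delta p_i|$ and $|\Delta\mu(p_i)|$ over a period, which are positive. An incomplete last period and the pair that closes the ring contribute only $O(1/M)$ to these averages and to those below. By Section 2.2, (R1)–(R4) hold.

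*Part (i).* Apply (B.1) to the pattern $(0,0,0,2,1,2)$. Particles with $p_i=2$ still have zero weight, and no two of them are adjacent. The selected risks thus follow the table of Section 3.2, up to perturbations that tend to zero. Hence $\bar R\to1/7$ and $\bar{\hat R}\to2/10$ a.s.

*Part (ii).* In the algorithm of [1, Section 2.2], take a scalar state, additive costs with memory factor zero, incremental cost $|x-y|$ and first observation $y_1=0$. Let the risk be the current cost [1, Eq. (9)]. Put $\mu(r)=31$ for $r\le2$ and $\mu(r)=1$ for $r>2$. Draw the initial particles independently and uniformly from $[-1,1]$, with equal costs. Propagate a negative particle uniformly into $[0,1]$, and any other particle uniformly into $[1,3]$. The risks $R_i$ at the second selection are then the propagated states.

The first selection uses fair coins, so adjacent particles have the same parent with probability $1/4$ and independent parents otherwise. Say that a risk has class $k$ if it lies in $(k-1,k)$. Classes $1,2,3$ have probabilities $\frac12,\frac14,\frac14$. Given their classes, the risks are independent and uniform on the corresponding intervals. An adjacent pair has classes $\{1,3\}$ or $\{2,3\}$ with respective probabilities

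$$\frac34\cdot\frac14=\frac3{16},\qquad \frac34\cdot\frac18+\frac14\cdot\frac14=\frac5{32}.$$

In these pairs the lower risk is selected with probability $\frac12+\frac{15}{32}$. In all other pairs the weights are equal. The class probabilities after selection are therefore $(602,331,91)/1024$, and a selected risk is still uniform within its class.

Each triple $(R_{i-1},R_i,\hat R_i)$ is a function of the independent random inputs at three consecutive positions. A sum over $i$ of a fixed bounded function of these triples thus has fourth central moment $O(M^2)$. By Markov's inequality and the Borel–Cantelli lemma, the corresponding average converges a.s. to its expectation.

It follows that (2) holds a.s. The risks are a.s. distinct and the law of $(R_{i-1},R_i)$ is symmetric, so (R3), and hence all of (R1)–(R4), hold a.s. Finally, a.s.,

$$\bar R\to\frac{31(2\cdot\frac12+\frac32)+\frac52}{31\cdot3+1}=\frac{40}{47}<0.852,$$

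$$\bar{\hat R}\to\frac{31(602\cdot\frac12+331\cdot\frac32)+91\cdot\frac52}{31\cdot933+91}=\frac{12475}{14507}>0.859.\qquad\square$$

## Appendix C. Proof of Theorem 3

We have $f=h-(\bar R-a)\mu$. Since $h$ is nondecreasing and $\mu$ is nonincreasing,

$$\Delta w_i\,\Delta f_i\le-(\bar R-a)(\Delta w_i)^2 .$$

The weights lie in $[m,1]$, so (3) gives $\bar R-a\ge\frac mM\sum_i(R_i-a)\ge mv_R/2$. By (4), (5) and the Cauchy–Schwarz inequality,

$$ES=\sum_i\frac{\Delta w_i\,\Delta f_i}{2(w_{i-1}+w_i)}\le-\frac{mv_R}{8}\sum_i(\Delta w_i)^2\le-\frac{mv_Rv_\mu^2}{8}M=-\gamma M .$$

The terms of $S$ are independent and at most $D$ in absolute value, so $\operatorname{Var}S\le MD^2$. The bound now follows from (6). Under (R2) and (R4), $\gamma$ has a positive limit by (2). $\square$

## Appendix D. Proof of Theorem 4

The function $h$ is continuous and nonnegative, and $h(a)=0$. Since (H) fails, there are $a<x<y<b$ with $h(x)>h(y)$. This forces $\mu(x)>\mu(y)$. For positive integers $K$ and $L$, consider the pattern

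$$\underbrace{a,\dots,a}_{2K+1\text{ terms}},\ y,\ \underbrace{x,y,\dots,x,y}_{L\text{ pairs}} .$$

Applying (B.1) with $\eta$ small enough gives risks in $[a,b]$ that satisfy (R1)–(R4).

Let $H$ and $W$ be the sums of $h$ and $\mu$ over one period of the pattern. Each period has two adjacent pairs of type $\{a,y\}$ and $2L$ of type $\{x,y\}$, and all other pairs have equal entries. By (4), selection changes the sum of a function $\phi$ over a period by the expected amount

$$c_\phi=\frac{\mu(a)-\mu(y)}{\mu(a)+\mu(y)}\big(\phi(a)-\phi(y)\big)+L\,\frac{\mu(x)-\mu(y)}{\mu(x)+\mu(y)}\big(\phi(x)-\phi(y)\big).$$

By continuity, the perturbation does not affect the limiting averages. The weak law for bounded independent variables gives

$$\bar R-a\to\frac HW,\qquad \bar{\hat R}-a\to\frac{H+c_h}{W+c_\mu}\quad\text{in probability}.$$

Choose $L$ so large that $c_h>0$. The numbers $H$, $c_h$ and $c_\mu\ge0$ do not depend on $K$, while $W\to\infty$ as $K\to\infty$. We can therefore choose $K$ with $Wc_h>Hc_\mu$, and the second limit then exceeds the first. $\square$

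## Appendix E. Proof of Theorem 5

We keep the original labels on $R_j$ and $w_j$. After the permutation, each neighbour of particle $j$ is uniform among the other particles. Its expected number of copies is thus $n(w_j)$, where

$$n(w)=\frac2{M-1}\Big(\sum_{k=1}^M\frac{w}{w+w_k}-\frac12\Big).$$

On $[m,1]$ we have $n'(w)=\frac2{M-1}\sum_kw_k/(w+w_k)^2\ge m/2$. Put $x_j=|R_j-\bar R|$ and $y_j=|w_j-\mu(\bar R)|$. By (5) and the monotonicity of $\mu$,

$$ES=\sum_j\big(n(w_j)-n(\mu(\bar R))\big)w_j(R_j-\bar R)\le-\frac m2\sum_jw_jx_jy_j . \tag{E.1}$$

Let $J$ be either $\{j:R_j>\bar R\}$ or $\{j:R_j<\bar R\}$. By (5) and (3),

$$\sum_Jw_jx_j=\frac12\sum_jw_jx_j\ge\frac{mMv_R}4 .$$

On $J$, $y_j$ is a nondecreasing function of $x_j$. Expanding $\sum_{j,k\in J}w_jw_k(x_j-x_k)(y_j-y_k)\ge0$ and using $\sum_Jw_j\le M$ gives

$$\sum_Jw_jx_jy_j\ge\frac1M\Big(\sum_Jw_jx_j\Big)\Big(\sum_Jw_jy_j\Big)\ge\frac{m^2v_R}4\sum_Jy_j .$$

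Add the two choices of $J$, noting that $y_j=0$ when $R_j=\bar R$. Then (3) and (E.1) give $ES\le-\gamma M$ with $\gamma=m^3v_Rv_\mu/16$, which has a positive limit by (2).

It remains to bound the variance. At most $3M$ ordered pairs of draws share a position on the ring, and each contributes a covariance of at most $D^2$. For any other two draws, the competing particles are distributed as two independent uniform pairs conditioned to be disjoint. The conditioning event has probability at least $1-4/M$. The joint law of the two draws is therefore within total variation distance $4/M$ of the product of its marginals, and the corresponding covariance is at most $8D^2/M$. Hence $\operatorname{Var}S\le11MD^2$, and (6) completes the proof. $\square$
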